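\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Reduced basis methods -- the limits of snapshot spaces in the variational discretization of elliptic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small {\bf Abstract:} We ask how accurately the reduced basis method of Ali and Hinze can approximate optimal controls. We construct a Poisson control problem with one affine parameter and measurable box constraints for which, up to logarithms, $N$ equidistant samples give the control error $N^{-1}$, the residual based greedy gives $N^{-5/2}$, and the best samples give $N^{-3}$. Yet a one-dimensional space, not built from snapshots, gives the exact control for every parameter. These rates match general upper bounds. For parameter-separable forms in dimension $d\le3$ and solution manifolds of Kolmogorov width $O(N^{-s})$, the best of the first $N$ steps of a greedy driven by the control error attains every order below $s+\frac12-\frac\theta\pi$. Here $\theta$ is the sector angle of the form up to compact perturbations, and $\theta=0$ for convection--diffusion equations. Over this class the exponent is sharp for that greedy, and for $\theta=0$ it is sharp for all choices of samples. The lower bounds concern infinite dimensional state spaces.}

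\section{Introduction}

The starting point of this work is the reduced basis method of Ali and Hinze \cite{AH} for parametrized elliptic control problems with control constraints. It rests on variational discretization \cite{H}. In contrast to \cite{BKGV}, the control gets no reduced space. Only the state and the adjoint state are restricted, namely to the span of their snapshots at $N$ sample parameters. In \cite{AH} the two residuals are shown to be equivalent to the total error, and the control error is bounded by $Ch_N^{q/2}$, where $h_N$ is the fill distance of the samples and $q$ the H\"older exponent of the data. The exact control error is mentioned there as a possible but expensive indicator for the greedy procedure, and the experiments show a gap between this error and its residual bound.

We determine how much the choice of samples can improve the control error. Our first example is a box constrained Poisson problem whose solution manifold has width $N^{-5/2}$ up to logarithms. For this problem Theorem~\ref{thm:box} gives the following orders of the maximal control error.
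\begin{center}
\begin{tabular}{lll}
\toprule
samples & upper bound & lower bound\\
\midrule
equidistant & $N^{-1}$ & $N^{-1}(\log N)^{-3}$\\
residual greedy of \cite{AH} & $N^{-5/2}$ & $N^{-5/2}(\log N)^{-6}$\\
best choice of at most $N$ points & $N^{-3}$ & $N^{-3}(\log N)^{-6}$\\
\bottomrule
\end{tabular}
\end{center}
Thus the exponent $q/2$ can be doubled but not raised further, and the residual greedy misses the best snapshot rate by half an order. The last barrier is caused by the use of snapshots, since another space, of dimension one, gives the error zero.

The extra half order is a general phenomenon. Theorem~\ref{thm:gain} shows that, for parameter-separable forms and $d\le3$, the best iterate of the greedy driven by the control error gains every order below $\frac12-\frac\theta\pi$ over the width. No elliptic regularity is needed. Theorem~\ref{thm:angle} shows that this dependence on the sector angle $\theta$ is sharp for that greedy. For distributed controls, Corollary~\ref{cor:eff} gives a lower bound for the gap observed in \cite{AH}.

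That weak greedy algorithms inherit algebraic width rates is due to \cite{Bin,DPW}; see \cite{LS} for entropy bounds, \cite{KLM} for control problems, and \cite{KLMu} for slow widths caused by moving targets. The work closest to ours is that of Wenzel, Santin and Haasdonk \cite{WSH,SWH} on $f$-greedy kernel interpolation. They prove a gain of half an order and its optimality. In our terms they treat a scalar output of a fixed symmetric form, and we follow their idea of combining a volume bound with Bessel's inequality. Their argument uses the orthogonality of successive errors, which fails when the form is nonsymmetric or depends on the parameter. Theorem~\ref{thm:bessel} is our substitute for it. Their lower bounds do not transfer directly either, because here the reduced space also contains the adjoint snapshots.

\section{General setting}

Let $\mathcal P$ be a compact subset of a Euclidean space, $\Omega\subset\mathbb R^d$ with $d\le3$ a bounded Lipschitz domain, and $\Omega_0\subset\Omega$ open. Let $Y$ be a closed subspace of $H^1(\Omega)$ with an inner product $(\cdot,\cdot)$ whose norm $\|\cdot\|$ is equivalent to the $H^1$ norm. In \cite{AH}, $Y$ is a finite element space. We also admit $\dim Y=\infty$, as we must if lower bounds are to hold for all $N$. Let $U_{ad}$ be a nonempty closed convex subset of a Hilbert space $U$, let $z\in L^2(\Omega_0)$ and $\alpha>0$. For $\mu\in\mathcal P$ the control problem is
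\[
(\mathbb P)\qquad
\begin{array}{l}
\displaystyle\min_{(u,y)\in U_{ad}\times Y}\ \tfrac12\|y-z\|_{L^2(\Omega_0)}^2+\tfrac\alpha2\|u\|_U^2\\[2mm]
\text{subject to }\ a(y,v;\mu)=b(u,v;\mu)+f(v;\mu)\quad\forall\,v\in Y.
\end{array}
\]
We represent the bounded forms by operators and vectors in $Y$:
\begin{gather*}
(A(\mu)w,v)=a(w,v;\mu),\quad (B(\mu)u,v)=b(u,v;\mu),\quad (F(\mu),v)=f(v;\mu),\\
(Kw,v)=(w,v)_{L^2(\Omega_0)},\quad (Z,v)=(z,v)_{L^2(\Omega_0)}.
\end{gather*}
Throughout, $A$, $B$ and $F$ are norm continuous in $\mu$, and
\[
\|A(\mu)\|\le\gamma_0,\qquad (A(\mu)v,v)\ge\beta_0\|v\|^2,\qquad \beta_0>0 .
\]
We write $u(\mu)$, $y(\mu)$ and $p(\mu)$ for the optimal control, state and adjoint state, so that $A^*p=Ky-Z$. Generic constants $c,C>0$ do not depend on $\mu$, $N$, the samples or the reduced space.

For a compact operator $S$ let $\|S\|_r$ be the Schatten norm, that is, the $\ell^r$ norm of the singular values $\sigma_k(S)$. The embedding $Y\to L^2(\Omega)$ has singular values $O(k^{-1/d})$. Therefore
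\begin{equation}\label{eq:K}
\sigma_k(K)\le Ck^{-2/3},\qquad\text{and in particular}\qquad\|K\|_2<\infty .
\end{equation}

The Kolmogorov width of $\mathcal N\subset Y$ is $d_N(\mathcal N):=\inf_{\dim V\le N}\sup_{w\in\mathcal N}\dist(w,V)$. We put $\mathcal M:=\{y(\mu),p(\mu):\mu\in\mathcal P\}$. The following assumptions are used only where they are named.

\begin{itemize}
\item[(H)] $A$, $B$ and $F$ are H\"older continuous in $\mu$ with exponent $q>0$.
\item[(W)] $d_N(\mathcal M)\le C(N+1)^{-s}$ for some $s>0$ and all $N\ge0$.
\item[(S)] $A(\mu)=\sum_{k=1}^Q\Theta_k(\mu)(A_k+L_k)$ with bounded real functions $\Theta_k$, bounded operators $A_k$ and compact operators $L_k$. There are $\beta_1>0$ and $\theta\in[0,\pi/2)$ such that $A^0(\mu):=\sum_k\Theta_k(\mu)A_k$ satisfies
\[
\re(A^0(\mu)v,v)\ge\beta_1\|v\|^2,\qquad|\arg(A^0(\mu)v,v)|\le\theta
\]
for all $\mu$ and all $v\ne0$ in the complexification of $Y$.
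\end{itemize}
Under (S) we set
\[
\nu:=\frac12-\frac\theta\pi .
\]

Every parameter-separable form with bounded coefficients $\Theta_k$ satisfies (S) with $L_k=0$ and $\cos\theta=\beta_0/\gamma_0$, which gives $\nu=\frac1\pi\arcsin(\beta_0/\gamma_0)$. A separable convection--diffusion--reaction form with bounded coefficients and a symmetric, uniformly positive diffusion matrix satisfies (S) with $\theta=0$. Indeed, one takes for $A^0$ the diffusion term plus the $L^2$ product, and the remainder is compact. The forms of both numerical examples in \cite{AH} are of this kind.

\section{The reduced problem and two greedy procedures}

For a closed subspace $V\subset Y$, the reduced problem $(\mathbb P_V)$ is obtained from $(\mathbb P)$ by replacing $Y$ with $V$ and keeping $U_{ad}$. Define $G_V=G_V(\mu):Y\to V$ by $a(G_Vg,v;\mu)=(g,v)$ for all $v\in V$. Then $\|G_V\|\le1/\beta_0$, and
\[
R_V:=G_VA,\qquad R_V':=G_V^*A^*
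\]
are the Galerkin projections for the state and the adjoint equation. The reduced adjoint state of a control $w$ is
\[
\hat p_V(w):=G_V^*\big(KG_V(Bw+F)-Z\big).
\]
The unique solution $u_V\in U_{ad}$ of $(\mathbb P_V)$ is characterized by
\begin{equation}\label{eq:vi}
(\alpha u_V+B^*\hat p_V(u_V),\,w-u_V)_U\ge0\qquad\forall\,w\in U_{ad}.
\end{equation}
We put $y_V:=G_V(Bu_V+F)$ and $p_V:=\hat p_V(u_V)$. Comparing costs with a fixed admissible control shows that $u_V$, $y_V$ and $p_V$ are bounded uniformly in $V$ and $\mu$. We study
\begin{align*}
E(V,\mu)&:=\|u(\mu)-u_V(\mu)\|_U,\qquad E(V):=\sup_{\mu\in\mathcal P}E(V,\mu),\\
D(V,\mu)&:=\dist(y(\mu),V)+\dist(p(\mu),V).
\end{align*}
The next lemma collects standard estimates, compare \cite{H,GKVW}.

\begin{lemma}\label{lem:basic}
For every closed subspace $V\subset Y$ and every $\mu\in\mathcal P$,
\begin{gather}
p-\hat p_V(u)=(p-R_V'p)+G_V^*K(y-R_Vy),\label{eq:id}\\
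E(V,\mu)\le C\big(\|K(y-R_Vy)\|+\|B^*(p-R_V'p)\|_U\big),\label{eq:weak}\\
D(V,\mu)\le\|u-u_V\|_U+\|y-y_V\|+\|p-p_V\|\le C\,D(V,\mu).\label{eq:cea}
\end{gather}
Moreover, the triples $(u_V,y_V,p_V)$ at two parameters $\mu,\mu'$ differ in norm by at most
\begin{equation}\label{eq:lip}
C\big(\|A(\mu)-A(\mu')\|+\|B(\mu)-B(\mu')\|+\|F(\mu)-F(\mu')\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{eq:id} follows from $G_V(Bu+F)=R_Vy$ and $G_V^*(Ky-Z)=R_V'p$.

Since $K\ge0$, the map $\Phi(w):=\alpha w+B^*\hat p_V(w)$ is strongly monotone with constant $\alpha$. Let $w'$ solve the variational inequality on $U_{ad}$ for another map $\Phi'$. Testing each inequality with the solution of the other gives
\begin{equation}\label{eq:mono}
\alpha\|u_V-w'\|_U\le\|\Phi(w')-\Phi'(w')\|_U .
\end{equation}
If $\Phi'$ is the map of $(\mathbb P)$, then \eqref{eq:mono} and \eqref{eq:id} give \eqref{eq:weak}. Now \eqref{eq:cea} follows from C\'ea's lemma and
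\[
y-y_V=y-R_Vy+G_VB(u-u_V),\qquad p-p_V=p-R_V'p+G_V^*K(y-y_V).
\]
For \eqref{eq:lip}, let $\Phi'$ be the map of $(\mathbb P_V)$ at $\mu'$. The expressions for $\Phi$, $y_V$ and $p_V$ are sums of products of uniformly bounded factors, and
$G_V(\mu)-G_V(\mu')=G_V(\mu)(A(\mu')-A(\mu))G_V(\mu')$. So \eqref{eq:mono} gives the bound for $u_V$, and the bounds for $y_V$ and $p_V$ follow.
\end{proof}

The estimators of \cite{AH} are weighted sums of the two terms in
\[
\Delta(V,\mu):=\|Bu_V+F-Ay_V\|+\|Ky_V-Z-A^*p_V\|.
\]
By \cite[Theorem~4.2]{AH}, the total error in the middle of \eqref{eq:cea} lies between $c\,\Delta(V,\mu)$ and $C\Delta(V,\mu)$. The proof given there does not use $\dim Y<\infty$. Hence
\begin{equation}\label{eq:equiv}
c\,D(V,\mu)\le\Delta(V,\mu)\le C\,D(V,\mu).
\end{equation}

Samples $\mu^1,\dots,\mu^N\in\mathcal P$ define the \emph{snapshot space} and the fill distance
\[
Y_N:=\spn\{y(\mu^n),p(\mu^n):n\le N\},\qquad h_N:=\max_{\mu\in\mathcal P}\min_{n\le N}|\mu-\mu^n| .
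\]

\begin{algorithm}[Greedy procedures]
Start from any $\mu^1\in\mathcal P$ and choose $\mu^{N+1}$, $N=1,2,\dots$, by one of the following rules.
\begin{enumerate}
\item \emph{Residual greedy.} For a fixed $\omega\in(0,1]$,
\[
D(Y_N,\mu^{N+1})\ge\omega\max_{\mu\in\mathcal P}D(Y_N,\mu).
\]
\item \emph{Error greedy.} $E(Y_N,\mu^{N+1})=E(Y_N)$.
\end{enumerate}
\end{algorithm}

The maxima exist by \eqref{eq:lip}, and constants may depend on $\omega$. By \eqref{eq:equiv}, the first rule covers \cite[Algorithm~1]{AH} with training set $\mathcal P$ and any indicator equivalent to $\Delta$.

\section{A posteriori error analysis}

The Galerkin error at a new sample lies in the next snapshot space. For a fixed symmetric form, successive errors are therefore orthogonal. In general they satisfy only a triangular relation, in which the form changes from step to step. We show that a Bessel inequality survives.

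The first lemma reverses Weyl's inequality for sectorial matrices. It is in the spirit of Matsaev's estimates for Volterra operators \cite{GK}. Tracking the argument of a trace function under complex perturbations is a device of Epstein \cite{E}. We write $\re T=\frac12(T+T^*)$ and $\im T=\frac1{2i}(T-T^*)$.

\begin{lemma}\label{lem:weyl}
Let $t\ge1$ and $0\le\phi<\pi/(2t)$. Let $T\in\mathbb C^{m\times m}$ have eigenvalues $\lambda_1,\dots,\lambda_m$. Suppose that $\re T$ is positive definite and $|\arg x^*Tx|\le\phi$ for all $x\ne0$. Then
\[
\tr(\re T)^t\le C\sum_{k=1}^m|\lambda_k|^t,
\]
where $C$ depends only on $t$ and $\phi$.
\end{lemma}

\begin{proof}
Fix $\phi'\in(\phi,\pi/(2t))$. The Hermitian matrices
\[
P_\pm:=\frac12\Big(\frac{\re T}{\cos\phi'}\pm\frac{\im T}{\sin\phi'}\Big)
\]
are positive definite. On the strip $|\im\zeta|<\pi/(2t)$ put $T(\zeta):=e^{\zeta}P_++e^{-\zeta}P_-$. Then $T(0)=\re T/\cos\phi'$ and $T(i\phi')=T$.

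For $x\neq0$, the number $x^*T(\zeta)x$ is a positive combination of $e^{i\im\zeta}$ and $e^{-i\im\zeta}$. So every eigenvalue of $T(\zeta)$ is nonzero and has an argument of modulus less than $\pi/(2t)$. The principal power $T(\zeta)^t$ is therefore holomorphic in $\zeta$, and its eigenvalues have positive real part. Thus $h(\zeta):=\re\tr T(\zeta)^t$ is a positive harmonic function on the strip. Harnack's inequality gives
\[
\tr(\re T)^t\le h(0)\le C\,h(i\phi')\le C\sum_k|\lambda_k|^t .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:bessel}
Assume {\rm(S)} and let $r>1/\nu$. Let $e_1,\dots,e_m\in Y$ be unit vectors and $\mu_1,\dots,\mu_m\in\mathcal P$ parameters with
\[
a(e_n,e_k;\mu_n)=0\qquad\text{for all }k<n .
\]
Then every compact operator $S$ from $Y$ into a Hilbert space satisfies
\[
\sum_{n=1}^m\|Se_n\|^r\le C\|S\|_r^r,
\]
with $C$ independent of $S$, $m$, the vectors and the parameters.
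\end{theorem}

\begin{proof}
We complexify all spaces and proceed in three parts. Put $t:=r/(r-2)$, the exponent conjugate to $r/2$. The condition $r>1/\nu$ means $\theta<\pi/(2t)$, so we can fix $\phi\in(\theta,\pi/(2t))$. Let $V_n:=\spn\{e_1,\dots,e_n\}$ and $V_0:=\{0\}$. By coercivity, $e_n\notin V_{n-1}$.

\textit{(I) A single operator:} Suppose that $\|\mathcal A\|\le\gamma$, $\re(\mathcal Av,v)\ge\beta\|v\|^2$ with $\beta>0$, and $|\arg(\mathcal Av,v)|\le\phi$ for $v\ne0$. Define $g_n\in e_n+V_{n-1}$ by
\[
(\mathcal Ag_n,v)=0\qquad\forall\,v\in V_{n-1}.
\]
The $g_n$ are linearly independent, and $\beta\|g_n\|^2\le\re(\mathcal Ag_n,e_n)$ gives $\|g_n\|\le\gamma/\beta$.

For weights $x_n>0$ let $W:\mathbb C^m\to Y$ have the columns $\sqrt{x_n}\,g_n$. The matrix $T:=W^*\mathcal AW$ is triangular, so its eigenvalues are $x_n(\mathcal Ag_n,g_n)$. It satisfies the hypotheses of Lemma~\ref{lem:weyl}, and $\re T\ge\beta W^*W$. Hence $\|W^*W\|_t\le C\|x\|_{\ell^t}$. By H\"older's inequality for Schatten norms,
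\[
\sum_nx_n\|Sg_n\|^2=\tr(S^*SWW^*)\le\|S\|_r^2\,\|W^*W\|_t\le C\|S\|_r^2\,\|x\|_{\ell^t}.
\]
Taking the supremum over $\|x\|_{\ell^t}\le1$ yields
\begin{equation}\label{eq:single}
\sum_n\|Sg_n\|^r\le C(\beta,\gamma,\phi,r)\,\|S\|_r^r .
\end{equation}

\textit{(II) Varying the parameter:} Split $L_k=L_k'+L_k''$, where $L_k''$ has finite rank and $\|L_k'\|$ is small. Put $\mathcal A(\xi):=\sum_k\xi_k(A_k+L_k')$ for $\xi\in\mathbb C^Q$, and let $\mathcal O\subset\mathbb C^Q$ be the open $\varrho$-neighbourhood of the bounded set $\Theta(\mathcal P)$. If $\varrho$ and the norms $\|L_k'\|$ are small enough, then by (S) all $\mathcal A(\xi)$ with $\xi\in\mathcal O$ satisfy the hypotheses of (I), with $\beta=\beta_1/2$ and a common $\gamma$.

The corresponding vectors $g_n(\xi)$ are holomorphic on $\mathcal O$ by Cramer's rule. For $\hat g_n:=g_n(\Theta(\mu_n))$, the mean value property on a ball of radius $\varrho$ and Jensen's inequality give
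\[
\|S\hat g_n\|^r\le C\int_{\mathcal O}\|Sg_n(\xi)\|^r\,d\xi .
\]
We sum over $n$ and apply \eqref{eq:single} for each $\xi$. This gives
\begin{equation}\label{eq:hat}
\sum_n\|S\hat g_n\|^r\le C\|S\|_r^r .
\end{equation}

\textit{(III) The finite rank part:} Let $v_n:=\hat g_n-e_n\in V_{n-1}$. The orthogonality relations for $e_n$ and $\hat g_n$ give
\[
\beta_0\|v_n\|^2\le\re(A(\mu_n)\hat g_n,v_n)=\re\sum_k\Theta_k(\mu_n)(L_k''\hat g_n,v_n).
\]
So $\|v_n\|\le C\sum_k\|L_k''\hat g_n\|$. Applying \eqref{eq:hat} to each $L_k''$ yields $\sum_n\|v_n\|^r\le C$. The claim now follows from \eqref{eq:hat} and $\|Se_n\|\le\|S\hat g_n\|+\|S\|_r\|v_n\|$.
\end{proof}

As a first consequence we bound the effectivity of the residual estimator from below.

\begin{corollary}\label{cor:eff}
Assume {\rm(S)} and $|b(w,v;\mu)|\le C\|w\|_U\|v\|_{L^2(\Omega)}$. Let $r>\max(d,1/\nu)$. Then every sequence of samples satisfies, with $0/0:=0$,
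\[
\sum_{n\ge1}\bigg(\frac{E(Y_n,\mu^{n+1})}{\Delta(Y_n,\mu^{n+1})}\bigg)^r\le C .
\]
In particular, $\Delta(Y_n,\mu^{n+1})\ge cN^{1/r}E(Y_n,\mu^{n+1})$ for at least half of the indices $n\le N$.
\end{corollary}

\begin{proof}
With all quantities taken at $\mu^{n+1}$, put
\begin{equation}\label{eq:wn}
w_n:=y-R_{Y_n}y,\qquad w_n':=p-R_{Y_n}'p .
\end{equation}
Both vectors lie in $Y_{n+1}$. By Galerkin orthogonality, $a(w_n,w_k;\mu^{n+1})=0$ and $a(w_k',w_n';\mu^{n+1})=0$ for $k<n$. So Theorem~\ref{thm:bessel} applies to the normalized nonzero $w_n$. Since $A^*$ also satisfies (S), it applies to the normalized nonzero $w_n'$ as well. By \eqref{eq:weak}, \eqref{eq:equiv} and C\'ea's lemma,
\[
\frac{E(Y_n,\mu^{n+1})}{\Delta(Y_n,\mu^{n+1})}\le C\bigg(\frac{\|Kw_n\|}{\|w_n\|}+\frac{\|w_n'\|_{L^2(\Omega)}}{\|w_n'\|}\bigg).
\]
Both $K$ and the embedding $Y\to L^2(\Omega)$ have finite norm $\|\cdot\|_r$, which proves the first claim. The second follows from Markov's inequality.
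\end{proof}

\begin{remark}
In \cite[Remark~1]{AH} the gap between the control error and its bound is traced to a term dropped in the proof. Under the assumptions of Corollary~\ref{cor:eff}, no other positive constants in front of the two residuals can close this gap. At the selected parameters it grows without bound, unless the residual greedy becomes exact after finitely many steps.
\end{remark}

\section{Convergence analysis}

We need two facts about widths. The first is a version of the volume argument of \cite{DPW,WSH,LS}, and we include its short proof.

\begin{lemma}\label{lem:vol}
Let $d_j(\mathcal N)\le C_0(j+1)^{-s}$ for all $j\ge0$, with $s>0$. If $w_1,\dots,w_m\in\mathcal N$ and each $w_n$ has distance at least $\delta>0$ from the span of its predecessors, then $m\le C(C_0,s)\,\delta^{-1/s}$.
\end{lemma}

\begin{proof}
Let $W:\mathbb R^m\to Y$ have the columns $w_n$. Then $\sum_{k>j}\sigma_k(W)^2\le m\,d_j(\mathcal N)^2$. With $j=\lfloor k/2\rfloor$ this gives $\sigma_k(W)^2\le Cmk^{-1-2s}$. Since $m!\ge(m/e)^m$,
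\[
\delta^{2m}\le\det W^*W\le(Cm)^m(m!)^{-1-2s}\le(Cm^{-2s})^m .\qedhere
\]
\end{proof}

The second fact is that the adjoint states have smaller widths. The use of a Neumann series follows \cite{BC}.

\begin{lemma}\label{lem:adj}
Under {\rm(S)} and {\rm(W)}, $d_N(\{p(\mu):\mu\in\mathcal P\})\le C(N+1)^{-s-1/2}$.
\end{lemma}

\begin{proof}
Let $n\ge2$. By (W) and \eqref{eq:K} there are an orthogonal projection $\Pi$ and an operator $K_n$, both of rank at most $n$, with $\|y(\mu)-\Pi y(\mu)\|\le Cn^{-s}$ and $\|K-K_n\|\le Cn^{-2/3}$. Write
\[
A^*p=\big[K\Pi y+K_n(y-\Pi y)-Z\big]+(K-K_n)(y-\Pi y).
\]
The bracket is bounded and lies in a fixed space of dimension at most $2n+1$. The last term is $O(n^{-s-2/3})$.

For $\tau:=\beta_0/\gamma_0^2$ we have $\|I-\tau A^*\|^2\le1-\beta_0^2/\gamma_0^2$. Hence the series $(A^*)^{-1}=\tau\sum_j(I-\tau A^*)^j$ can be truncated at a degree $J\le C\log n$ with error $O(n^{-s-2/3})$. The truncated series is a polynomial in $\Theta(\mu)$ with at most $(J+1)^Q$ operator coefficients, none of which depends on $\mu$. So all $p(\mu)$ lie within $Cn^{-s-2/3}$ of one space of dimension at most $Cn(\log n)^Q$. As $\frac23>\frac12$, the claim follows.
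\end{proof}

Part (a) of the next theorem doubles the exponent in \cite[Theorem~5.7]{AH}. Part (b) is the weak greedy theorem of \cite{Bin} in the present setting.

\begin{theorem}\label{thm:basic}
{\rm(a)} Under {\rm(H)}, all samples satisfy $E(Y_N)\le Ch_N^q$.

{\rm(b)} Under {\rm(W)}, the residual greedy satisfies $E(Y_N)\le CN^{-s}$.
\end{theorem}

\begin{proof}
Put $D_N:=\max_\mu D(Y_N,\mu)$, so that $E(Y_N)\le CD_N$ by \eqref{eq:cea}. For (a), apply \eqref{eq:lip} with $V=Y$ to $\mu$ and its nearest sample. This gives $D_N\le Ch_N^q$. For (b), note that $D_n$ is nonincreasing. For each $n\le N$, one of the two snapshots at $\mu^{n+1}$ therefore has distance at least $\omega D_N/2$ from $Y_n$. Lemma~\ref{lem:vol} gives $D_N\le CN^{-s}$.
\end{proof}

We can now prove the rate beyond the width.

\begin{theorem}\label{thm:gain}
Assume {\rm(S)} and {\rm(W)}, and let $0<\nu'<\nu=\frac12-\frac\theta\pi$. Then every sequence of samples satisfies
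\[
\min_{n\le N}E(Y_n,\mu^{n+1})\le CN^{-s-\nu'} .
\]
In particular, the error greedy satisfies $\min_{n\le N}E(Y_n)\le CN^{-s-\nu'}$, and it reaches a tolerance $\varepsilon\in(0,1]$ within $C\varepsilon^{-1/(s+\nu')}$ steps. If $a$ is symmetric and independent of $\mu$, then $\nu'=\frac12$ is admissible.
\end{theorem}

\begin{proof}
With $w_n$ from \eqref{eq:wn}, put $\tau_n:=\|Kw_n\|/\|w_n\|$, and $\tau_n:=0$ if $w_n=0$. Theorem~\ref{thm:bessel} with $r=1/\nu'$ and \eqref{eq:K} give $\sum_n\tau_n^{1/\nu'}\le C$. If $a$ is symmetric and independent of $\mu$, the $w_n$ are $a$-orthogonal. Since $K$ is a Hilbert--Schmidt operator, the bound then also holds for $\nu'=\frac12$. By \eqref{eq:weak} and C\'ea's lemma,
\begin{equation}\label{eq:three}
E(Y_n,\mu^{n+1})\le C\big(\tau_n\dist(y(\mu^{n+1}),Y_n)+\dist(p(\mu^{n+1}),Y_n)\big).
\end{equation}
For a sufficiently large constant $C_1$, each of the inequalities
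\begin{gather*}
\tau_n>C_1N^{-\nu'},\qquad\dist(y(\mu^{n+1}),Y_n)>C_1N^{-s},\\
\dist(p(\mu^{n+1}),Y_n)>C_1N^{-s-1/2}
\end{gather*}
holds for fewer than $N/3$ indices $n\le N$. For the first this is Markov's inequality. For the second, apply Lemma~\ref{lem:vol} to the states at these indices. For the third, apply it to the adjoint states and use Lemma~\ref{lem:adj}. So some $n\le N$ satisfies none of the three, and \eqref{eq:three} gives the claim.
\end{proof}

\begin{remark}
This rate does not require solving $(\mathbb P)$ at all parameters. As with hierarchical estimators \cite{HORU}, first compute a space $V$ with $E(V)\le\varepsilon/4$, certified by the bound of \cite{AH}. Then add a sample $\mu$ as long as there is one with $\|u_V(\mu)-u_{Y_n}(\mu)\|_U>3\varepsilon/4$. Each added sample has a true error above $\varepsilon/2$. Under the assumptions of Theorem~\ref{thm:gain}, the process therefore stops within $C\varepsilon^{-1/(s+\nu')}$ steps, and then $E(Y_n)\le\varepsilon$.
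\end{remark}

\section{Examples and lower bounds}

We give two examples. The first attains all three upper bounds of the last section up to logarithms, and its slow convergence is due to the control constraint alone. The second covers all values of $s$ and $\theta$.

\begin{example}[Box constraints]\label{ex:box}
Let
\begin{gather*}
\Omega:=(-1,1),\quad\Omega_0:=(-1,0),\quad\mathcal P:=[1,2],\quad z:=0,\quad\alpha:=\tfrac13,\\
Y:=\{v\in H^1(\Omega):v(-1)=0\},\qquad a(w,v):=(w,v):=\int_{-1}^1w'v'\,dx,\\
U:=L^2(0,1),\qquad b(u,v):=\int_0^1uv\,dx .
\end{gather*}
For $j\ge1$ put $\ell_j:=c_0/(j\log^2(j+1))$, with $c_0$ such that $\sum_j\ell_j=\frac1{18}$, and
\[
(k_j,\lambda_j):=\begin{cases}(1,\ \ell_j),&j\equiv0\pmod3,\\(2^j,\ \ell_j),&j\equiv1\pmod3,\\(1,\ 2^{-j}\ell_j),&j\equiv2\pmod3.\end{cases}
\]
Each residue class will produce one of the three lower bounds.

In $\mathcal P$, place adjacent open intervals $I_1,I_2,\dots$ of lengths $\lambda_1,\lambda_2,\dots$, starting at $1$. Let $t_{j,1}<\dots<t_{j,9}$ divide $I_j$ into ten equal parts. In $\Omega$, divide $(\frac12,1)$, up to a null set, into intervals $\Omega_{j,i}$ of length $\ell_j$, where $j\ge1$ and $1\le i\le9$. Cut $\Omega_{j,i}$ into $2k_j$ equal pieces. Let $\chi_{j,i}$ take the values $\pm1$ alternately on these pieces, with the value $(-1)^i$ on the rightmost one, and vanish outside $\Omega_{j,i}$. Finally, let
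\begin{align*}
U_{ad}&:=\{u\in U:\ 0\le u\le3,\ \ \chi_{j,i}\,(u-t_{j,i})\ge0\ \text{ a.e., for all }j,i\},\\
f(v;\mu)&:=-\frac32\mu\,v(1)-\sum_{j,i}\frac{\mu+t_{j,i}}2\int_{\Omega_{j,i}}v\,dx .
\end{align*}
\end{example}

The set $U_{ad}$ is a box with bounded measurable bounds that do not depend on $\mu$. The parameter enters only through $f$, and it does so affinely.

The problem can be solved explicitly. Put $\psi(x):=\min(1+x,1)$ and $p_0:=K\psi$. Since $(v,\psi)=v(0)$ for $v\in Y$, we have $p_0(0)=\int_{-1}^0\psi^2\,dx=\frac13$, and $p_0$ is constant on $(0,1)$. Define $y_*,\varphi_{j,i}\in Y$ by
\[
y_*'(x):=\begin{cases}-1,&x<0,\\-1-x,&0<x<\frac12,\\-\frac32,&x>\frac12,\end{cases}
\qquad\varphi_{j,i}'(x):=\frac12\int_x^1\chi_{j,i}(\xi)\,d\xi .
\]
The function $\varphi_{j,i}'$ vanishes outside $\Omega_{j,i}$. Inside, it consists of $k_j$ triangles of height $\ell_j/(4k_j)$ and sign $(-1)^i$. Thus the $\varphi_{j,i}$ are mutually orthogonal, and
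\begin{equation}\label{eq:phi}
\|\varphi_{j,i}\|^2=\frac{\ell_j^3}{48k_j^2},\qquad(\varphi_{j,i},y_*)=(-1)^{i+1}\frac{3\ell_j^2}{16k_j}.
\end{equation}
The projection of the constant function $\mu$ onto $U_{ad}$ is
\[
u(\mu)=\mu\ \text{ on }(0,\tfrac12),\qquad u(\mu)=\frac{\mu+t_{j,i}}2+\frac{|\mu-t_{j,i}|}2\chi_{j,i}\ \text{ on }\Omega_{j,i}.
\]
Its state and adjoint state are
\begin{equation}\label{eq:sol}
y(\mu)=\mu y_*+\sum_{j,i}|\mu-t_{j,i}|\,\varphi_{j,i},\qquad p(\mu)=-\mu p_0,
\end{equation}
where we used $y(\mu)=-\mu\psi$ on $\Omega_0$. Since $-p(\mu)/\alpha=\mu$ on $(0,1)$, condition \eqref{eq:vi} holds for $V=Y$. So this triple is the optimal one.

We first determine the width. The lower bound uses orthogonal differences of snapshots, a device known from transport and wave problems, see e.g.\ \cite{GU}.

\begin{lemma}\label{lem:width}
In Example~\ref{ex:box}, $cN^{-5/2}(\log N)^{-5}\le d_N(\mathcal M)\le CN^{-5/2}$ for $N\ge2$.
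\end{lemma}

\begin{proof}
\textit{(I) The lower bound:} By \eqref{eq:sol}, with $t=t_{j,i}$ and $h=\lambda_j/10$,
\begin{equation}\label{eq:second}
y(t+h)-2y(t)+y(t-h)=\tfrac15\lambda_j\varphi_{j,i}.
\end{equation}
For $i=1$ and $j=3,6,\dots,6N$ these are $2N$ orthogonal vectors of norm at least $c\,\ell_{6N}^{5/2}$. Among $2N$ orthonormal vectors, one has distance at least $2^{-1/2}$ from any given space of dimension at most $N$. Hence $d_N(\mathcal M)\ge c\,\ell_{6N}^{5/2}$.

\textit{(II) The upper bound:} We interpolate $\mu\mapsto y(\mu)$ piecewise linearly. On an open interval $J$ between adjacent knots, orthogonality bounds the squared error by
\begin{equation}\label{eq:interp}
|J|^2\sum_{t_{j,i}\in J}\|\varphi_{j,i}\|^2 .
\end{equation}
Given $n$, put $j_m:=\lceil n^{5/2}m^{-3/2}\rceil$ for $1\le m\le n$, so that $j_n=n$. As knots take $1$, $2$, all $t_{j,i}$ with $j<n$, and the left end points of the intervals $I_{j_m}$. These are at most $10n+2$ points.

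The error vanishes to the left of $I_n$. There are at most $Cj_m/m$ indices with $j_{m+1}\le j<j_m$, and each has $\lambda_j\le\ell_j\le C/j_m$. On the corresponding interval, \eqref{eq:interp} is at most $C(j_m/m)^3j_m^{-5}\le Cn^{-5}$. On the last interval it is at most $C\sum_{j\ge j_1}j^{-3}\le Cn^{-5}$. The states at the knots, together with $p_0$, thus span a space that approximates $\mathcal M$ within $Cn^{-5/2}$.
\end{proof}

The next lemma is the core of the example. The functions $\varphi_{j,i}$ vanish on $\Omega_0$, but their projections onto a snapshot space need not. In this way unresolved kinks pollute the observation, and with it the control.

\begin{lemma}\label{lem:key}
In Example~\ref{ex:box}, let $N\ge1$ and suppose that at most two of the samples $\mu^1,\dots,\mu^N$ lie in $I_j$. Then
\[
E(Y_N)\ge c\,\lambda_j\ell_j^2/k_j ,
\]
with $c$ independent of $j$, $N$ and the samples.
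\end{lemma}

\begin{proof}
We have $Y_N=\spn\{p_0,y(\mu^1),\dots,y(\mu^N)\}$. Since $A=I$, the operators $G_{Y_N}$, $R_{Y_N}$ and $R'_{Y_N}$ all equal the orthogonal projection $R$ onto $Y_N$. We write $u_N,p_N$ for the reduced solution. The spaces
\[
W_0:=\spn\{\psi,p_0\},\qquad W_1:=\{v\in Y:v=0\text{ on }\Omega_0\}=\ker K
\]
are orthogonal, because the elements of $W_0$ are constant on $(0,1)$. Also $y(\mu)+\mu\psi\in W_1$, so $Y_N\subset W_0\oplus W_1$. Fix a unit vector $\eta\in W_0$ orthogonal to $p_0$. As $\psi$ and $p_0$ are linearly independent, $c_1:=(\psi,\eta)\ne0$, and $(y(\mu),\eta)=-c_1\mu$. Write
\[
R\eta=x_0p_0+\sum_{n=1}^Nx_ny(\mu^n),\qquad\Lambda:=\sum_{n=1}^Nx_n\mu^n .
\]
Then $-c_1\Lambda=(R\eta,\eta)=\|R\eta\|^2\ge(y(\mu^1),\eta)^2/\|y(\mu^1)\|^2$. Therefore
\begin{equation}\label{eq:Lambda}
|\Lambda|\ge c .
\end{equation}
The rest of the proof bounds the function $\Psi(\mu):=(y(\mu)-Ry(\mu),\eta)$ from both sides.

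\textit{(I) Bounding $|\Psi|$ by the control error:} The vector $y-Ry$ lies in $W_0\oplus W_1$ and is orthogonal to $p_0$. Hence $K(y-Ry)=\Psi K\eta$. Since $p\in Y_N$, identity \eqref{eq:id} becomes
\[
p-\hat p_{Y_N}(u)=\Psi\,RK\eta .
\]
The orthogonal projection of $K\eta$ onto $W_0\oplus W_1$ is $c_2p_0+c_3\eta$, with a real number $c_2$ and $c_3=\|\eta\|_{L^2(\Omega_0)}^2>0$. So $RK\eta=c_2p_0+c_3R\eta$. On $(0,\frac12)$ this is a quadratic polynomial with second derivative $-c_3\Lambda$. By \eqref{eq:Lambda}, its norm in $L^2(0,\frac12)$ is at least $c$. As $\|\hat p_{Y_N}(u)-p_N\|\le C\|u-u_N\|_U$, we obtain
\[
c\,|\Psi(\mu)|\le\|p-p_N\|_{L^2(0,1/2)}+C\|u-u_N\|_U .
\]
On $(0,\frac12)$ we have $u=-3p=\mu\in[1,2]$, while $u_N$ is the pointwise projection of $-3p_N$ onto $[0,3]$. Thus, on this interval,
\[
|u-u_N|\ge\min(1,3|p-p_N|)\ge c\,|p-p_N|,
\]
because $p$ and $p_N$ are uniformly bounded in $Y\subset L^\infty(\Omega)$. It follows that $|\Psi(\mu)|\le C\,E(Y_N,\mu)$.

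\textit{(II) Bounding $\max|\Psi|$ from below:} One of the three intervals $[t_{j,1},t_{j,3}]$, $[t_{j,4},t_{j,6}]$, $[t_{j,7},t_{j,9}]$ contains no sample. On it the function $g(t):=\sum_{n=1}^Nx_n|\mu^n-t|$ is affine. By \eqref{eq:sol},
\[
(\varphi_{j,i},R\eta)=\Lambda\,(\varphi_{j,i},y_*)+g(t_{j,i})\,\|\varphi_{j,i}\|^2 .
\]
By \eqref{eq:phi}, the first term alternates strictly in sign over the three indices $i$ of that interval. An affine function cannot alternate strictly at three points. So for one of these indices the two terms do not have opposite signs, and \eqref{eq:phi} and \eqref{eq:Lambda} give $|(\varphi_{j,i},R\eta)|\ge c\,\ell_j^2/k_j$.

Now $\Psi(\mu)=(y(\mu),\eta-R\eta)$ and $(\varphi_{j,i},\eta)=0$. Testing \eqref{eq:second} with $\eta-R\eta$ yields
\[
4\max_{\mathcal P}|\Psi|\ge\tfrac15\lambda_j\,|(\varphi_{j,i},R\eta)|\ge c\,\lambda_j\ell_j^2/k_j .
\]
Together with (I) this proves the lemma.
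\end{proof}

\begin{theorem}\label{thm:box}
In Example~\ref{ex:box} the following holds for all $N\ge2$.
\begin{itemize}
\item[\rm(a)] The samples $\mu^n=1+\frac{n-1}{N-1}$ give $cN^{-1}(\log N)^{-3}\le E(Y_N)\le CN^{-1}$.
\item[\rm(b)] Every residual greedy gives $cN^{-5/2}(\log N)^{-6}\le E(Y_N)\le CN^{-5/2}$.
\item[\rm(c)] Every choice of at most $N$ samples gives a maximal control error of at least $cN^{-3}(\log N)^{-6}$. The error greedy gives $\min_{n\le N}E(Y_n)\le CN^{-3}$.
\item[\rm(d)] The space $V=\spn\{\psi\}$ gives $E(V)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:basic} and~\ref{thm:gain} with $q=1$, $s=\frac52$ and $\nu'=\frac12$. The remaining claims are proved in four parts.

\textit{(I) Equidistant samples:} Take the smallest $j\equiv2$ with $\lambda_j\le1/N$. Then $\lambda_j\ge c/N$ and $j\le C\log N$, so $\ell_j^2\ge c(\log N)^{-3}$. The interval $I_j$ contains at most one sample, and Lemma~\ref{lem:key} gives (a).

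\textit{(II) The residual greedy:} Here $D(Y_n,\mu)=\dist(y(\mu),Y_n)$ and $\dim Y_n\le n+1$. By Lemma~\ref{lem:width}, the maxima $D_n:=\max_\mu D(Y_n,\mu)$ satisfy
\[
D_n\ge\underline D:=cN^{-5/2}(\log N)^{-5}\qquad\text{for }n\le N .
\]
Take the smallest $j\equiv1$ with
\[
\delta:=\lambda_j\ell_j^{3/2}/k_j\le\omega^2\underline D/18 .
\]
Then $\delta\ge c\,\underline D$ and $j\le C\log N$. Let $\bar y(\mu)$ be $y(\mu)$ without the nine terms of index $j$ in \eqref{eq:sol}. On $\overline{I_j}$ the map $\bar y$ is affine, and $\|y-\bar y\|\le\delta$ by \eqref{eq:phi}.

Suppose that $\mu^{n_1},\mu^{n_2}\in I_j$ with $n_1<n_2\le N$. Put $D:=D_{n_2-1}$, and let $v(\mu)$ be the component of $\bar y(\mu)$ orthogonal to $Y_{n_2-1}$. On $\overline{I_j}$ the map $v$ is affine and bounded by $2D$, so its Lipschitz constant is at most $4D/\lambda_j$. Moreover,
\[
\|v(\mu^{n_1})\|\le\delta,\qquad\|v(\mu^{n_2})\|\ge\omega D-\delta .
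\]
Hence $|\mu^{n_1}-\mu^{n_2}|\ge\omega\lambda_j/8$. For $\mu\in I_j$, the vector $\bar y(\mu)$ is thus a combination of $\bar y(\mu^{n_1})$ and $\bar y(\mu^{n_2})$ with coefficients of modulus at most $8/\omega$. This gives
\[
\dist(y(\mu),Y_{n_2})\le17\delta/\omega<\omega\underline D\qquad\forall\,\mu\in I_j .
\]
So no later sample up to $\mu^N$ lies in $I_j$, and $I_j$ contains at most two samples. Lemma~\ref{lem:key} gives $E(Y_N)\ge c\,\delta\,\ell_j^{1/2}\ge c\,\underline D/\log N$.

\textit{(III) Arbitrary samples:} One of the $N$ intervals $I_3,I_6,\dots,I_{3N}$ contains at most one sample. Lemma~\ref{lem:key} bounds the error from below by $c\,\ell_{3N}^3$.

\textit{(IV) The exact space:} The state $y$ of any control is linear on $\Omega_0$, because no load acts there. So $y=y(0)\psi$ on $\Omega_0$. Its Galerkin approximation in $V$ is $(y,\psi)\psi=y(0)\psi$. Hence $(\mathbb P)$ and $(\mathbb P_V)$ assign the same cost to every control, and $u_V=u$.
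\end{proof}

\begin{remark}
In Example~\ref{ex:box} the norms of all admissible controls are bounded above and away from zero. Hence the absolute and the relative estimators of \cite{AH} are all equivalent to $\Delta$, and (b) applies to each of them. The theorem also holds for $d=2,3$ on $\Omega\times(0,1)^{d-1}$, with natural boundary conditions on the new faces and data independent of the new variables. Indeed, the constant extensions of the full and the reduced solutions satisfy the extended optimality systems.
\end{remark}

\begin{example}[A sectorial form]\label{ex:angle}
Let $s>0$, $0\le\theta<\pi/2$ and $\frac12-\frac\theta\pi<\bar\nu<1$. Let $m$ be the normalized arc length on the unit circle, and put $\rho(\zeta):=(1-\zeta)^{-2\theta/\pi}$. Let $X$ be the closure in $L^2(|\rho|\,dm)$ of the polynomials in $\zeta$ with real coefficients. Define
\[
a_X(x,x'):=\int x\,\overline{x'}\,\rho\,dm,\qquad l(x):=\int x\,\overline{(1-\zeta)^{\bar\nu-1}}\,dm .
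\]
By the symmetry $\zeta\mapsto\bar\zeta$, these forms and the inner product of $X$ are real. The functional $l$ is bounded by the Cauchy--Schwarz inequality, since $2\bar\nu-2+2\theta/\pi>-1$.

Take $\Omega=(-1,1)$ and $\Omega_0=(-1,0)$. Choose $\psi_1,\psi_2\in H^1(\Omega)$ that are orthonormal in $L^2(\Omega_0)$, and a linear isometry $\iota$ of $X$ into $\{v\in H^1(\Omega):v=0\text{ on }\Omega_0\}$. The map
\[
\mathbb R\times X\ni(v_0,x)\mapsto v_0\psi_1+(v_0+l(x))\psi_2+\iota x\in H^1(\Omega)
\]
is bounded above and below. We identify $Y$ with its range and use the product norm. Let $\mathcal P:=\{0\}\cup\{1/n:n\ge1\}$, and put $x_0:=0$, $x_{1/n}:=n^{-s}\zeta^n$. The data are $U=U_{ad}=\mathbb R$, $z=0$, $\alpha=1$ and
\begin{gather*}
a\big((w_0,x),(v_0,x')\big):=w_0v_0+a_X(x,x'),\qquad b\big(u,(v_0,x')\big):=uv_0,\\
f\big((v_0,x');\mu\big):=-2l(x_\mu)v_0+a_X(x_\mu,x').
\end{gather*}
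\end{example}

\begin{theorem}\label{thm:angle}
Example~\ref{ex:angle} satisfies {\rm(W)} with exponent $s$ and {\rm(S)} with angle $\theta$, and one can take $\beta_0=\cos\theta$, $\gamma_0=1$. The error greedy started at $\mu^1=1$ satisfies
\[
E(Y_N)\ge cN^{-s-\bar\nu}\qquad\text{for all }N\ge1 .
\]
If $\theta=0$, this bound holds for every choice of $N$ samples.
\end{theorem}

\begin{proof}
\textit{(I) The assumptions:} The complexification of $X$ is the closure of the complex polynomials, and $a_X$ extends by the same formula. Since $|\arg\rho|\le\theta$, we obtain (S) and the values of $\beta_0$ and $\gamma_0$. All $\zeta^n$ have the same norm, so $f$ is continuous in $\mu$.

Put $L:=l(x_\mu)$. A control $w$ has the state $(w-2L,x_\mu)$ and the cost
\[
\tfrac12\big[(w-2L)^2+(w-L)^2+w^2\big].
\]
Hence $u(\mu)=L$ and $y(\mu)=(-L,x_\mu)$. On $\Omega_0$ this state equals $-L\psi_1$, so $p(\mu)=(-L,0)$. The spaces $\mathbb R\times\spn\{\zeta,\dots,\zeta^N\}$ now give (W).

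\textit{(II) The control error:} The numbers $l_n:=l(\zeta^n)$ are the Taylor coefficients of $(1-\zeta)^{\bar\nu-1}$. They are positive and decreasing, and $l_n\ge cn^{-\bar\nu}$. If some sample is nonzero, then $Y_N=\mathbb R\times X_N$, where $X_N$ is spanned by the $x_{\mu^n}$. Let $\tilde x_\mu$ be the $a_X$-Galerkin projection of $x_\mu$ onto $X_N$. The reduced cost is
\[
\tfrac12\big[(w-2L)^2+(w-2L+l(\tilde x_\mu))^2+w^2\big],
\]
with minimizer $(4L-l(\tilde x_\mu))/3$. Therefore $E(Y_N,\mu)=\frac13|l(x_\mu-\tilde x_\mu)|$.

\textit{(III) The samples:} The Fourier coefficients of $\rho$ with negative index vanish, so $a_X(\zeta^n,\zeta^k)=0$ for $k<n$. Suppose the samples are $1,\frac12,\dots,\frac1N$. For $n>N$ we then have $\tilde x_{1/n}=0$ and $E(Y_N,1/n)=\frac13n^{-s}l_n$, while the error vanishes at all other parameters. So the error greedy selects $\mu^{N+1}=1/(N+1)$, and the bound follows by induction.

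If $\theta=0$, the $\zeta^n$ are $a_X$-orthonormal. Any $N$ samples miss some $1/n$ with $n\le N+1$, and the error there is $\frac13n^{-s}l_n$. If all samples are zero, then $Y_N=\{0\}$, the reduced control vanishes, and the error there is $n^{-s}l_n$.
\end{proof}

Since $\bar\nu$ may be arbitrarily close to $\nu$, Theorem~\ref{thm:gain} fails for every $\nu'>\nu$. In particular, $\frac1\pi\arcsin(\beta_0/\gamma_0)$ is the supremum of the gains that the error greedy can guarantee for separable forms with given stability constants $\beta_0$ and $\gamma_0$.

\section{Conclusions}

For the control error of the method of \cite{AH}, the fill distance exponent $q/2$ improves to $q$, and the residual greedy inherits the width exponent $s$. A box constrained Poisson problem shows that neither bound can be improved in general by a power of $N$. For separable forms that are symmetric up to compact terms, and $d\le3$, the best worst-case exponent over all choices of samples is $s+\frac12$, up to an arbitrarily small loss. The greedy driven by the control error attains it in its best iterate. Going further requires spaces that are not spanned by snapshots, and Theorem~\ref{thm:box}(d) shows how much better such spaces can be. For $\theta>0$ the worst-case exponent of the error greedy drops to $s+\frac12-\frac\theta\pi$. We do not know whether another choice of samples recovers the full half order in that case.

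\end{document}
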